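# Minimax Path-length Regret Bounds for Online Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how regret depends on the path length $V_1$ of the losses in episodic tabular Markov decision processes (MDPs) with known transitions and bandit feedback. With $S$ states, $A$ actions, and horizon $H$, the known bounds are $\tilde O(\sqrt{SAV_1})$ and $\Omega(\sqrt{HV_1})$. We show that neither is tight against an oblivious adversary. Beyond a polynomial threshold, the minimax regret over $T$ episodes is $\tilde\Theta(\min\{\sqrt{SV_1},\sqrt{HSAT}\})$, so the path-length term has no polynomial dependence on $A$ or $H$. Our algorithm predicts only a component of the loss of dimension at most $2S$ and turns the remainder into negative regret. It needs no knowledge of $V_1$, and it also attains first-order, second-order, and variance-dependent bounds, as well as polylogarithmic regret in the stochastic regime. The matching lower bound uses slowly changing noise that leaves the value of every policy unchanged. Finally, we show that $\sqrt{SAV_1}$ is the correct rate against an adaptive adversary.

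## 1 Introduction

**Table 1.** Path-length regret bounds, without logarithmic factors and additive terms. Each lower bound holds until it reaches the worst-case rate $\sqrt{HSAT}$.

| Reference | Adversary | Upper bound | Lower bound |
|---|---|---|---|
| Li et al. (2026a) | either | $\sqrt{SAV_1}$ | $\sqrt{HV_1}$ |
| **This work** (Theorems 4.1, 5.1) | oblivious | $\sqrt{SV_1}$ | $\sqrt{SV_1}$ |
| **This work** (Theorem 5.2) | adaptive | – | $\sqrt{SAV_1}$ |

We consider a learner who acts in a known tabular MDP for $T$ episodes, sees losses only on its own trajectories, and competes with the best fixed policy. The worst-case regret is $\tilde\Theta(\sqrt{HSAT})$ (Zimin & Neu, 2013). When the losses change slowly, one would like to replace $T$ by their path length $V_1=\sum_t\|\ell_{t+1}-\ell_t\|_1$.

Li, Tsuchiya and Yamanishi (2026a) obtained the first such guarantee for MDPs, together with first-order, second-order, and variance-dependent guarantees. They proved the last three nearly optimal. For the path length, a factor $\sqrt{SA/H}$ remains between their bounds.

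They compare this gap with one in $A$-armed bandits. There, Wei & Luo (2018) proved $\tilde O(\sqrt{AV_1})$, and Bubeck et al. (2019) showed that this is tight for adaptive adversaries. For oblivious adversaries, Bubeck et al. obtained $\tilde O(A^{1/3}V_1^{1/3}T^{1/6}+A^2)$ and expected $\tilde O(\sqrt{V_1})$ to be achievable. Their approach rests on the fact that an arm that was good recently is probably still good, which the learner can exploit.

This analogy suggests the rate $\sqrt{HV_1}$ for MDPs, but it misses two features. The learner cannot return to a state at will. Moreover, fluctuations at different states can cancel in the value of every policy, so that they obscure the observations without being exploitable. This leads to the following question:

*What is the optimal dependence of path-length regret on $S$, $A$, and $H$, and can one algorithm attain it together with the other data-dependent guarantees?*

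### Contributions of This Paper

In Section 4, we give an algorithm with regret $\tilde O(\sqrt{SV_1}+S^3A^2)$ against oblivious adversaries (Theorem 4.1). Up to logarithmic factors, it retains the leading first-order, second-order, and gap-independent variance terms of Li et al. (2026a). It also has polylogarithmic regret in the stochastic regime (Theorem 4.2). The main ingredient is a regularizer that assigns a learning rate to each state-action pair through a log-determinant, and whose range is $\tilde O(S)$ rather than $\tilde O(SA)$. For $S=H=1$, the leading term is the one expected by Bubeck et al. (2019).

In Section 5, we prove a lower bound of $\tilde\Omega(\sqrt{SV_1})$ for oblivious adversaries (Theorem 5.1), which rules out $\sqrt{HV_1}$. We also extend the adaptive lower bound of Bubeck et al. to MDPs (Theorem 5.2). Together, these results give the minimax regret for both kinds of adversary (Corollary 5.3). Appendix B discusses further related work and the origins of our techniques.

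## 2 Preliminaries

**Notation.** The symbol $\lesssim$ hides absolute constants, and a tilde hides powers of $\log(SAT)$. We write $\odot$ for the entrywise product and $v(h)$ for the restriction of a vector $v$ to layer $h$. We assume $A,T\ge2$ and set
$$n=SA,\qquad \delta=(nT)^{-2},\qquad \Lambda=\log(e/\delta).$$

**Episodic tabular MDPs.** We use the model of Li et al. (2026a). The $S$ states form layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_{H-1}$, followed by a terminal state that is not counted in $S$. The known kernel $P$ moves from each layer to the next. A policy $\pi$ has occupancy measure $q^\pi$ and value functions $V^\pi(s;\ell)$ and $Q^\pi(s,a;\ell)$.

In episode $t$, the learner runs a policy $\pi_t$ and observes $\ell_t(s,a)\in[0,1]$ at the visited pairs. The indicator of a visit is $\mathbb I_t(s,a)$. The regret is
$$\mathrm{Reg}_T=\max_\pi\mathbb E\Big[\sum_{t=1}^T\big(V^{\pi_t}(s_0;\ell_t)-V^{\pi}(s_0;\ell_t)\big)\Big].$$

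### 2.1 Regimes of Environments

An *oblivious* adversary draws the whole loss sequence before play. An *adaptive* adversary may choose $\ell_t$ after seeing the first $t-1$ trajectories.

In the *stochastic regime with oblivious corruption*, $\ell'_1,\dots,\ell'_T$ are i.i.d. with mean $\mu$ and entrywise variance $\sigma^2$, and $\ell_t$ is a function of $\ell'_1,\dots,\ell'_t$. The corruption level is $\mathcal C=\mathbb E\sum_{t,h}\|\ell_t(h)-\ell'_t(h)\|_\infty$. Let $\pi^\star$ be a deterministic policy that is optimal for $\mu$ from every state, and let
$$\Delta_{\min}=\min_{s,\,a\ne\pi^\star(s)}\big(Q^{\pi^\star}(s,a;\mu)-V^{\pi^\star}(s;\mu)\big).$$

## 3 Complexity Measures in Online MDPs

We use the path-length, first-order, second-order, and variance measures of Li et al. (2026a):
$$V_1=\mathbb E\sum_{t=1}^{T-1}\|\ell_{t+1}-\ell_t\|_1,\qquad L^\star=\min_\pi\mathbb E\sum_{t=1}^TV^\pi(s_0;\ell_t),$$
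$$Q_\infty=\min_{\ell^\star\in[0,1]^{S\times A}}\mathbb E\sum_{t,h}\|\ell_t(h)-\ell^\star(h)\|_\infty^2,\qquad \mathbb V=\max_\pi\sum_{s,a}q^\pi(s,a)\sigma^2(s,a).$$
Note that $Q_\infty\le HT/4$. None of these quantities is given to the learner.

## 4 Global Optimization

This section presents an algorithm that optimizes over occupancy measures, followed by its guarantees.

### 4.1 Algorithm

**Decision set.** We first set aside states that are almost never reached. Going through the layers in order, call $s$ *rare* if $q^\pi(s)<1/(ST)$ for every $\pi$ that is uniform at the rare states of earlier layers. Let $\Pi_0$ be the set of policies that are uniform at all rare states, and let $\mathcal I$ be the set of pairs $i=(s,a)$ with $s$ not rare. In this section and Appendix C, vectors are restricted to $\mathcal I$ unless stated otherwise.

Let $\Omega=\{q^\pi:\pi\in\Pi_0\}\subset\mathbb R^{\mathcal I}$ and $\Omega_\delta=\{x\in\Omega:\min_ix_i\ge\delta\}$. The directions of movement form a space $\mathcal T$. It consists of the restrictions to $\mathcal I$ of all $v\in\mathbb R^{S\times A}$ that are constant over actions at each rare state and satisfy
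$$\sum_av(s,a)=\sum_{s',a'}v(s',a')P(s\mid s',a')\quad\text{for all nonterminal }s.\tag{1}$$

**The predicted subspace.** We predict losses only within
$$\mathcal N=\Big\{(s,a)\mapsto\phi(s)+\sum_{s'}P(s'\mid s,a)\phi'(s')\Big\}\subset\mathbb R^{\mathcal I},$$
where $\phi$ and $\phi'$ range over all real functions of the state. This space has dimension at most $2S$ and is the direct sum of its restrictions to the layers. Moving an occupancy measure along $\mathcal N^\perp$ changes the probability of no state, so $\mathcal N^\perp\subset\mathcal T$. Thus the learner can move in every direction that it does not predict.

Let $F$ be a matrix whose columns form an orthonormal basis of $\mathcal N$, with rows $F_i^\top$. For positive weights $w$, define $\Sigma(w)=F^\top\mathrm{diag}(w)F$ and the leverage scores
$$\tau_i(w)=w_iF_i^\top\Sigma(w)^{-1}F_i=\max_{0\neq v\in\mathcal N}\frac{w_iv_i^2}{\sum_jw_jv_j^2}.\tag{2}$$

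**Regularizer.** We average past loss estimates at several rates. Set $\lambda=32\Lambda$, let $\rho_0$ be the largest power of $2$ strictly below $\delta/\lambda$, and let $\mathcal R=\{1,\frac12,\frac14,\dots,\rho_0\}$. Put $J=|\mathcal R|$ and $\Theta=2\log(1/\rho_0)$. For $\theta\in[0,\Theta]^{\mathcal R\times\mathcal I}$, define
$$\Psi(x,\theta)=\frac1n\sum_i\log\frac1{x_i}-\sum_i\Big(1+\sum_{\rho}\frac{\theta_i^\rho}{\rho}\Big)x_i\log\frac e{x_i}-\lambda\sum_\rho\log\det\Sigma(e^{-\theta^\rho}).$$
An average at rate $\rho$ contains about $x_i/\rho$ samples of pair $i$. Maximizing over $\theta$ downweights the pairs whose leverage is too large for that sample size. It also lowers the learning rates of those pairs.

Given a saddle point $(x,\theta)$ from step 2 of the algorithm, set
$$w_i^\rho=\begin{cases}e^{-\theta_i^\rho}&\text{if }\rho\le nx_i,\\ \rho_0^2&\text{otherwise,}\end{cases}\qquad y_i=\sum_\rho\rho w_i^\rho,\qquad \|v\|_\circ^2=\sum_i\frac{v_i^2}{\eta x_iy_i},\tag{3}$$
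where $\eta$ is the current learning rate. Let $K$ be the positive semidefinite matrix with $Kg=\arg\max_{v\in\mathcal T}\{\langle v,g\rangle-\frac12\|v\|_\circ^2\}$, and write $\|g\|_K^2=\langle g,Kg\rangle$.

**Prediction and shift.** Let $\langle v,v'\rangle_\rho=\sum_iw_i^\rho v_iv'_i$, with norm $\|\cdot\|_\rho$. Let $\mathsf P_\rho$ be the orthogonal projection onto $\mathcal N$ in this inner product, and let $\mathsf P_\rho^\perp=I-\mathsf P_\rho$. Both act on each layer separately. From moving averages $z^\rho$ of the loss estimates, we form
$$m_t(i)=\mathrm{clip}_{[0,1]}\Big(\frac1{y_i}\sum_\rho\rho w_i^\rho(\mathsf P_\rho z^\rho)_i\Big),\qquad u_t=8\eta\sum_\rho\rho\,w^\rho\odot\mathsf P_\rho^\perp z^\rho .\tag{4}$$
The prediction $m_t$ reduces the variance of the estimator. The shift $u_t\in\mathcal N^\perp$ earns negative regret, which pays for the variance that remains.

**Epochs and phases.** The weights are fixed during an *epoch*, which ends when the accumulated estimates become large. Each such epoch earns enough negative regret to pay for resetting the averages. The learning rate is fixed during a *phase* and is tuned by doubling. We set
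$$D=1600S\Lambda^3,\qquad \eta_0=\frac1{1000n^2\Lambda^2}.$$

> **Algorithm 1.** Start with $\eta=\eta_0$, and stop after $T$ episodes.
>
> 1. *New phase.* Set $G=0$ and $Z=0$.
> 2. *New epoch.* Find a saddle point $(x,\theta)$ of $\min_{x\in\Omega_\delta}\max_\theta\{\langle x,G\rangle+\frac{48}\eta\Psi(x,\theta)\}$. Compute (3) and $K$. Set $g=0$ and $z^\rho=0$ for all $\rho$.
> 3. *Episode $t$.* If $\|z^\rho(h)\|_\rho>5n\Lambda$ for some $\rho,h$, *abort* and play uniformly from now on. Otherwise compute (4), set $q_t=x-K(g+m_t)-u_t$, and run the policy $\pi_t\in\Pi_0$ with $\pi_t(a\mid s)\propto q_t(s,a)$ on $\mathcal I$.
> 4. Compute
> $$\hat\ell_t(i)=m_t(i)+\frac{\mathbb I_t(i)(\ell_t(i)-m_t(i))}{q_t(i)},\qquad c_t=\tfrac12\|\hat\ell_t-m_t\|_K^2-\langle u_t,\hat\ell_t\rangle.$$
> Add $\hat\ell_t$ to $g$ and to $G$, add $c_t$ to $Z$, and set $z^\rho\leftarrow(1-\rho)z^\rho+\rho\hat\ell_t$.
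> 5. If $\|g\|_K\ge1$, declare the epoch *complete* and subtract $1/4$ from $Z$.
> 6. If $Z\ge D/\eta$, declare the phase *finished*, halve $\eta$, and go to step 1. Otherwise go to step 2 if the epoch is complete, and to step 3 if it is not.

### 4.2 Regret Upper Bounds

Both theorems below are proved in Appendix C.

**Theorem 4.1.** *Against every oblivious adversary, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\lesssim\Lambda^2\sqrt{S\min\{V_1,\ AL^\star,\ A(HT-L^\star),\ AQ_\infty\}}+S^3A^2\Lambda^5 .$$

**Theorem 4.2.** *In the stochastic regime with oblivious corruption, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\lesssim\Lambda^2\sqrt{SA(\mathbb VT+\mathcal C)}+S^3A^2\Lambda^5 .$$
*If $\Delta_{\min}>0$, it also satisfies $\mathrm{Reg}_T\lesssim U+\sqrt{U\mathcal C}+S^3A^2\Lambda^5$, where $U=H^2S^3A^2\Lambda^4/\Delta_{\min}$.*

Compared with Li et al. (2026a, Theorem 4.1), the path-length term improves by a factor $\sqrt A$. Our additive term, logarithmic factors, and gap-dependent coefficient are larger than theirs.

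## 5 Regret Lower Bounds

In this section, assume $3\le H\le S$, $A\ge3$, $T\ge SA$, and $V\ge S^2A^2$. The proofs are in Appendix D.

**Theorem 5.1.** *There is an MDP on which, for every algorithm, some fixed loss sequence with $V_1\le V$ gives*
$$\mathrm{Reg}_T\gtrsim\Lambda^{-11/2}\sqrt{S\min\{V,HAT\}} .$$

In the construction, each decision state is visited once in about $S/H$ episodes, up to logarithmic factors, so its noise needs to be redrawn only that often. Ordinary noise that lasts this long could be exploited whenever a state happens to be revisited early. We therefore offset the noise of each action by opposite noise spread over its successor states. The two cancel in expectation, but the learner sees too few successors to remove the noise from its observations.

**Theorem 5.2.** *There is an MDP on which, for every algorithm, some adaptive adversary with $V_1\le V$ gives $\mathrm{Reg}_T\gtrsim\sqrt{SA\min\{V,HT\}}$.*

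For adaptive adversaries, Li et al. (2026a, Theorem 4.1) prove $\mathrm{Reg}_T\lesssim\sqrt{SA\log(T)\min\{V_1,Q_\infty\}}+HSA\log T$. Combining this bound, Theorems 4.1, 5.1 and 5.2, and $Q_\infty\le HT/4$ gives the minimax rates.

**Corollary 5.3.** *If $\min\{V,T\}\ge S^5A^4$, the minimax regret over all MDPs and all adversaries with $V_1\le V$ is*
$$\tilde\Theta\big(\min\{\sqrt{SV},\sqrt{HSAT}\}\big)\ \text{ (oblivious)},\qquad \tilde\Theta\big(\min\{\sqrt{SAV},\sqrt{HSAT}\}\big)\ \text{ (adaptive)}.$$

## 6 Conclusion

The optimal path-length regret in tabular MDPs scales as $\sqrt{SV_1}$ against oblivious adversaries and as $\sqrt{SAV_1}$ against adaptive ones. The oblivious rate is compatible with the other data-dependent bounds and with polylogarithmic stochastic regret. Our characterization holds up to logarithmic factors and above a polynomial threshold. The optimal additive term and the case of unknown transitions are not settled here.

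## A Summary of Notation

| Symbol | Meaning |
|---|---|
| $x,\theta,w^\rho,y,K$ | quantities fixed during the current epoch |
| $g_t,\ z_t^\rho$ | values of $g$ and $z^\rho$ at the start of episode $t$ |
| $r_t=\ell_t-m_t,\quad \hat r_t=\hat\ell_t-m_t$ | prediction error and its estimate |
| $R_t=\sum_iy_ir_t(i)^2$ | weighted squared error |
| $\zeta_t=\sum_i\mathbb I_t(i)\lvert r_t(i)\rvert\le H$ | error along the trajectory |
| $T_0$ | number of episodes before an abort, or $T$ if there is none |
| $\eta_{\rm last}$ | learning rate in episode $T_0$ |
| $\mathbb E_t,\ \mathrm{Var}_t$ | conditional on **all** losses and the first $t-1$ trajectories |

Since $n,T\ge2$, we have $\Lambda\ge3.7$, $n\Lambda\ge7$, $J\le4\Lambda\le e^\Lambda$, and $\Theta\le6\Lambda$.

## B Further Discussion of Related Work

**Path-length bounds.** Our estimator is the optimistic one of Rakhlin & Sridharan (2013) and Wei & Luo (2018). The idea of cancelling its variance by moving toward recently good actions is due to Bubeck et al. (2019). Zhang (2026a) refined their analysis to obtain a squared path-length bound for bandits, which retains the factor $\sqrt A$.

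**Regularizers.** Bubeck et al. (2018) combined entropy with a small log-barrier to remove the number of arms from variance bounds. The maximization over $\theta$ is a variational form of the row reweighting of Cohen et al. (2015, Theorem 2). Log-determinant barriers whose complexity is governed by a rank come from Vaidya (1996) and Lee & Sidford (2014).

**Online MDPs.** The elements of $\mathcal N$ with $\phi'=-\phi$ are the shaping terms of Ng et al. (1999), which Jin et al. (2021) used for loss shifting. For unknown transitions, Li et al. (2026b) obtain $\tilde O(\sqrt{H^3S^2AV_1})$ plus a transition term. The worst-case rate in that setting was settled by Li & Tsuchiya (2026) and Zhang (2026b).

## C Regret Analysis of Global Optimization (deferred from Section 4)

### C.1 Auxiliary Lemmas

**Lemma C.1.** *(a) The set $\Omega$ is a polytope with $\Omega-\Omega\subset\mathcal T$, and $\mathcal N^\perp\subset\mathcal T$. If $x\in\Omega$, $v\in\mathcal T$, and $x+v>0$, then the policy in $\Pi_0$ proportional to $x+v$ has occupancy measure $x+v$.*

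*(b) For every policy $\pi$ there is $x^\star\in\Omega_\delta$ such that, for all $\pi'\in\Pi_0$ and all losses $\ell$,*
$$V^{\pi'}(s_0;\ell)-V^\pi(s_0;\ell)\le\langle q^{\pi'}-x^\star,\ell\rangle+3H/T.$$

*Proof.* (a) The unrestricted occupancy measures of $\Pi_0$ are the nonnegative solutions of the flow equations that are constant over actions at rare states. This gives the claims about $\Omega$. A vector in $\mathcal N^\perp$, extended by zero, makes both sides of (1) vanish. For the last claim, the extension of $x+v$ solves the flow equations. It is nonnegative at rare states by induction over the layers.

(b) Let $\tilde\pi$ be $\pi$ made uniform at rare states. The two policies agree until a rare state is reached, which has probability at most $1/T$. Hence $V^{\tilde\pi}(s_0;\ell)\le V^\pi(s_0;\ell)+H/T$.

Each $i\in\mathcal I$ is visited with probability at least $1/(ST)$ by some policy in $\Pi_0$. Averaging these occupancy measures gives $x^\circ\in\Omega$ with all entries at least $1/(nST)$. Then $x^\star=(1-1/T)q^{\tilde\pi}+x^\circ/T$ lies in $\Omega_\delta$, and $\langle x^\star,\ell\rangle\le V^\pi(s_0;\ell)+2H/T$. Finally, rare states contribute at most $1/T$ to $V^{\pi'}(s_0;\ell)$. ∎

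**Lemma C.2.** *The saddle point in step 2 exists, and $\psi=\max_\theta\Psi(\cdot,\theta)$ varies by at most $D$ on $\Omega_\delta$. In every epoch, the following hold for all $i$ and $\rho$.*

*(a) $\rho\sqrt{w_i^\rho}\le nx_i$, and $y_i\le\sum_\rho\rho\sqrt{w_i^\rho}\le3nx_i$.*

*(b) $y_i\ge x_i/(2\lambda)$, and $\dfrac1{y_i}\le6\Big(1+\sum_\rho\dfrac{\theta_i^\rho}\rho+\dfrac1{nx_i}\Big)$.*

*(c) $\sum_\rho\rho^2w_i^\rho\tau_i(w^\rho)\le x_iy_i/8$.*

*(d) $\rho w_i^\rho\le Ax_i$.*

*Proof.* By the Cauchy–Binet formula, $\log\det\Sigma(e^{-\theta^\rho})$ is a log-sum-exp of affine functions of $\theta^\rho$. Thus $\Psi$ is concave in $\theta$. It is also convex in $x$ and continuous, so a saddle point exists. Each log-determinant lies in $[-2S\Theta,0]$, which gives $\psi\le\Lambda+2\lambda JS\Theta$. Taking $\theta=0$ gives $\psi\ge-H\Lambda$. These two bounds differ by at most $D$.

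Write $b^\rho=e^{-\theta^\rho}$. We have
$$\frac{\partial\Psi}{\partial\theta_i^\rho}=\lambda\tau_i(b^\rho)-\frac{x_i\log(e/x_i)}\rho,\qquad 1\le\log(e/x_i)\le\Lambda.$$
Since $\theta$ is a maximizer and $\tau_i\le1$,
$$\theta_i^\rho<\Theta\ \Rightarrow\ \tau_i(b^\rho)\le\frac{x_i}{32\rho},\qquad\qquad \rho<\frac{x_i}\lambda\ \Rightarrow\ \theta_i^\rho=0.\tag{5}$$

(a) All weights are at most $1$, and the rates $\rho\le nx_i$ sum to at most $2nx_i$. For the other rates, $\sqrt{w_i^\rho}=\rho_0\le x_i/2$.

(b) The largest rate below $x_i/\lambda$ is at least $x_i/(2\lambda)$, and it has $w_i^\rho=1$ by (5). This proves the first claim. It also shows that there is a largest rate $\rho$ satisfying both $\rho\le nx_i$ and $\theta_i^\rho\le1$. For this rate, $1/y_i\le e/\rho$. By maximality, either $\rho=1$, or $2\rho>nx_i$, or $\theta_i^{2\rho}>1$. In these cases $1/\rho$ is at most $1$, $2/(nx_i)$, or $2\theta_i^{2\rho}/(2\rho)$, respectively. The second claim follows from $2e\le6$.

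(c) If $w_i^\rho\ne b_i^\rho$, then $\theta_i^\rho<\Theta$ and $\rho>nx_i$, so (5) gives $\tau_i(b^\rho)\le1/(32n)$. Since $b_i^\rho F_iF_i^\top\preceq\tau_i(b^\rho)\Sigma(b^\rho)$, summing over these $i$ gives $\Sigma(w^\rho)\succeq\frac12\Sigma(b^\rho)$. Using (5) again,
$$w_i^\rho>\rho_0^2\ \Rightarrow\ \tau_i(w^\rho)\le\frac{x_i}{16\rho}.\tag{6}$$
The rates covered by (6) contribute at most $x_iy_i/16$ to the sum in (c). The others contribute at most $2\rho_0^2$. This is also at most $x_iy_i/16$, because $\rho_0\le x_i/\lambda\le\min\{x_i/96,\,2y_i\}$.

(d) Taking $v$ in (2) to be the indicator of the state of $i$ gives $\tau_i(w^\rho)\ge w_i^\rho/A$. If $w_i^\rho>\rho_0^2$, apply (6). Otherwise $\rho w_i^\rho\le\rho_0^2\le x_i$. ∎

We next record the properties of $K$. Let $Y=\mathrm{diag}(\eta x_iy_i)$, and let $\mathsf Q$ be the Euclidean projection onto $Y^{-1/2}\mathcal T$. Then $K=Y^{1/2}\mathsf QY^{1/2}$, and so
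$$\|Kg\|_\circ=\|g\|_K=\max_{v\in\mathcal T,\ \|v\|_\circ\le1}\langle v,g\rangle,\qquad \|g\|_K^2\le\eta\sum_ix_iy_ig_i^2.\tag{7}$$
Lemma C.2(a) also gives
$$|v_i|\le\sqrt{3\eta n}\,x_i\|v\|_\circ\le x_i\|v\|_\circ/8.\tag{8}$$

**Lemma C.3.** *For $t\le T_0$, we have $q_t=q^{\pi_t}$ and*
$$\tfrac12x\le q_t\le\tfrac32x,\qquad |u_t(i)|\le120\eta n^2\Lambda x_i,\qquad\|\hat r_t\|_K^2\le12\eta n\zeta_t,\qquad|c_t|\le H.$$
*After step 4, $\|g\|_K\le2$ and $\|z^\rho(h)\|_\rho\le6n\Lambda$. The algorithm aborts with probability at most $1/T$.*

*Proof.* The projections act layer by layer, so Lemma C.2(a) gives
$$|u_t(i)|\le8\eta\sum_\rho\rho\sqrt{w_i^\rho}\cdot5n\Lambda\le120\eta n^2\Lambda x_i\le x_i/8.$$
We have $\|g_t\|_K<1$. Since $y_i\le2$, (7) gives $\|m_t\|_K^2\le2\eta H\le1/4$. Now (8) gives the bounds on $q_t$, and Lemma C.1(a) gives $q_t=q^{\pi_t}$.

Next, (7), $y_i\le3nx_i$, and $q_t\ge x/2$ give $\|\hat r_t\|_K^2\le12\eta n\zeta_t\le1/4$. Thus $\|g_t+\hat\ell_t\|_K\le2$ and $|c_t|\le1/8+H/8+H/4\le H$.

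Fix $\rho$ and $h$. Define $N_t=\sum_{i\text{ in layer }h}\sqrt{w_i^\rho}\,\mathbb I_t(i)/q_t(i)$, using the weights of episode $t$, and set $N_t=0$ for $t>T_0$. For $t\le T_0$,
$$\|\hat\ell_t(h)\|_\rho\le\sqrt n+N_t,\qquad 0\le\rho N_t\le2n,\qquad\mathbb E_tN_t\le n.$$
The first two inequalities give the bound $6n\Lambda$ after the update.

For fixed $t$, let $W=\sum_{j<t}(1-\rho)^{t-1-j}\rho N_j/(2n)$. Then $\|z_t^\rho(h)\|_\rho\le\sqrt n+2nW$. The summands of $W$ lie in $[0,1]$, and their conditional means sum to at most $1/2$. Hence $\mathbb Ee^W\le e^{(e-1)/2}\le e$, and $\Pr(W>2\Lambda)\le e^{1-2\Lambda}$. A union bound over the $THJ\le nTe^\Lambda$ triples $(t,h,\rho)$ finishes the proof. ∎

### C.2 Common Regret Analysis

We first bound the regret in terms of the final learning rate.

**Lemma C.4.** $\mathrm{Reg}_T\le100\,\mathbb E[D/\eta_{\rm last}]+4H$.

*Proof.* Fix an epoch. Let $G$ denote the value at its start, and let $g$ denote the value at its end. Expanding squares gives
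$$\langle q_t-x,\hat\ell_t\rangle=c_t+\tfrac12\|g_t\|_K^2-\tfrac12\|g_t+\hat\ell_t\|_K^2-\tfrac12\|m_t\|_K^2.$$
Summing over the epoch,
$$\sum_t\langle q_t-x,\hat\ell_t\rangle\le\sum_tc_t-\tfrac12\|g\|_K^2.\tag{9}$$

Let $\Xi(G)=\min_{x'\in\Omega_\delta}\{\langle x',G\rangle+\frac{48}\eta\psi(x')\}$, which is the saddle value. The Hessian of $\Psi(\cdot,\theta)$ is diagonal. At points $x'\le2x$, its $i$-th entry satisfies
$$\frac1{n(x'_i)^2}+\frac{1+\sum_\rho\theta_i^\rho/\rho}{x'_i}\ge\frac1{24x_iy_i},$$
by Lemma C.2(b). The point $x$ minimizes $\langle\cdot,G\rangle+\frac{48}\eta\Psi(\cdot,\theta)$, and $\psi\ge\Psi(\cdot,\theta)$. Therefore, for every $x'=x+v\in\Omega_\delta$,
$$\langle x',G\rangle+\tfrac{48}\eta\psi(x')\ge\Xi(G)+\min\{\|v\|_\circ^2,\ 2\|v\|_\circ\}.$$
For $\|v\|_\circ\le2$ this follows from Taylor's theorem and (8). For larger $v$ it follows from convexity along the segment. Add $\langle x',g\rangle\ge\langle x,g\rangle-\|v\|_\circ\|g\|_K$ and minimize over $x'$. Since $\|g\|_K\le2$, we obtain
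$$\langle x,g\rangle\le\Xi(G+g)-\Xi(G)+\tfrac14\|g\|_K^2.\tag{10}$$

Add (9) and (10) over the epochs of a phase. Each complete epoch contributes $-\frac14\|g\|_K^2\le-\frac14$, which matches step 5. Thus, for every $x^\star\in\Omega_\delta$,
$$\sum_{t\in\text{phase}}\langle q_t-x^\star,\hat\ell_t\rangle\le\frac{48D}\eta+Z\le\frac{50D}\eta,$$
because the final value of $Z$ is at most $D/\eta+H$. The sum over phases is at most $100D/\eta_{\rm last}$.

The event $\{t\le T_0\}$ is determined before episode $t$, and on it $\mathbb E_t\hat\ell_t=\ell_t$. Passing to the true regret through Lemma C.1(b) adds $3H$. Aborting adds at most $H$ in expectation. ∎

The next lemma is the central step, and it is where obliviousness is used. Put $\ell_t=\ell_T$ for $t>T$, and define averages of the *future* losses:
$$f_t^\rho=\sum_{j\ge0}\rho(1-\rho)^j\ell_{t+j},\qquad d_t^\rho=\ell_t-f_{t+1}^\rho,\qquad\nu_t=\sum_\rho\rho\|d_t^\rho\|_\rho^2.$$
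Define the potential
$$\Phi_t=8\eta\sum_\rho\Big(\|\mathsf P_\rho(z_t^\rho-f_t^\rho)\|_\rho^2-\langle\mathsf P_\rho^\perp z_t^\rho,f_t^\rho\rangle_\rho\Big).$$
Let $\Phi_t^+$ be the same expression with the updated averages and with $f_{t+1}^\rho$, keeping the weights of episode $t$. Within an epoch, $\Phi_t^+=\Phi_{t+1}$.

**Lemma C.5.** *For $t\le T_0$, the variable $X_t=c_t+\Phi_t^+-\Phi_t$ satisfies*
$$\mathbb E_tX_t\le-\eta R_t+40\eta\nu_t,\qquad|X_t-\mathbb E_tX_t|\le2H,\qquad\mathrm{Var}_t(X_t)\le3H\lambda R_t.$$

*Proof.* Fix $\rho$ and drop it from the notation. Write $z=z_t$, $d=d_t$, $e=z-f_t$, and $z^+=(1-\rho)z+\rho\hat\ell_t$. We use the identities
$$f_t=\rho\ell_t+(1-\rho)f_{t+1}=f_{t+1}+\rho d.$$

**1. The predicted component.** We have $\mathbb E_tz^+-f_{t+1}=(1-\rho)e+\rho(2-\rho)d$. Convexity and the bias–variance decomposition give
$$\mathbb E_t\|\mathsf P(z^+-f_{t+1})\|^2-\|\mathsf Pe\|^2\le-\rho\|\mathsf Pe\|^2+4\rho\|\mathsf Pd\|^2+\rho^2\mathbb E_t\|\mathsf P\hat r_t\|^2.\tag{11}$$

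**2. The remaining component.** By linearity,
$$\begin{aligned}\langle\mathsf P^\perp z,f_t\rangle-\mathbb E_t\langle\mathsf P^\perp z^+,f_{t+1}\rangle-\rho\langle\mathsf P^\perp z,\ell_t\rangle&=-\rho\langle\mathsf P^\perp\ell_t,\ell_t-d\rangle\\&\le-\tfrac\rho2\|\mathsf P^\perp\ell_t\|^2+\tfrac\rho2\|\mathsf P^\perp d\|^2.\end{aligned}\tag{12}$$

**3. Combining the components.** Since $\ell_t-z=(1-\rho)d-e$,
$$\|\ell_t-\mathsf Pz\|^2\le\|\mathsf P^\perp\ell_t\|^2+2\|\mathsf Pd\|^2+2\|\mathsf Pe\|^2.$$
Add (11) and (12), apply this inequality, and sum over $\rho$. By the definition of $u_t$,
$$\frac{\mathbb E_t\Phi_t^+-\Phi_t-\langle u_t,\ell_t\rangle}{8\eta}\le-\frac12\sum_\rho\rho\|\ell_t-\mathsf P_\rho z_t^\rho\|_\rho^2+5\nu_t+\sum_\rho\rho^2\mathbb E_t\|\mathsf P_\rho\hat r_t\|_\rho^2.\tag{13}$$
The first sum on the right is at least $R_t$. This follows from Jensen's inequality in each coordinate of (4), since clipping cannot increase the error.

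For the last sum, $\hat r_t$ has at most one nonzero entry per layer. The projection of the $i$-th basis vector stays in its layer and has squared norm $w_i^\rho\tau_i(w^\rho)$. Hence, by Lemma C.2(c),
$$\sum_\rho\rho^2\mathbb E_t\|\mathsf P_\rho\hat r_t\|_\rho^2=\sum_i\frac{r_t(i)^2}{q_t(i)}\sum_\rho\rho^2w_i^\rho\tau_i(w^\rho)\le\frac{R_t}4.$$
The right side of (13) is thus at most $-R_t/4+5\nu_t$. By (7), $\frac12\mathbb E_t\|\hat r_t\|_K^2\le\eta R_t$. Together these prove the first claim.

**4. Fluctuations.** Let $X_t^0$ be the value of $X_t$ when $\hat\ell_t$ is replaced by $m_t$. It is constant under $\mathbb E_t$. By Lemma C.3, this replacement changes $c_t$ by at most $(6\eta n+240\eta n^2\Lambda)\zeta_t$.

Each summand of $\Phi_t^+/(8\eta)$ splits over the layers. On the ball of radius $6n\Lambda$, the term for layer $h$ is Lipschitz in $z^\rho(h)$ with constant $2(6n\Lambda+\sqrt n)+\sqrt n\le13n\Lambda$. A visit to $i$ moves that argument by $\rho\sqrt{w_i^\rho}\,|r_t(i)|/q_t(i)$. By Lemma C.2(a), these movements sum over $\rho$ to at most $6n|r_t(i)|$. So $\Phi_t^+$ changes by at most $624\eta n^2\Lambda\zeta_t$.

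Altogether, $|X_t-X_t^0|\le\zeta_t\le H$, which proves the second claim. For the third, Lemma C.2(b) gives
$$\mathrm{Var}_t(X_t)\le\mathbb E_t\zeta_t^2\le H\sum_iq_t(i)r_t(i)^2\le3H\lambda R_t.\qquad∎$$

**Lemma C.6.** *Fix $\bar\ell\in[0,1]^{S\times A}$, and let*
$$\Gamma=\min\Big\{\sum_{t<T}\|\ell_{t+1}-\ell_t\|_1,\ \ 8A\sum_{t\le T}\sum_{s,a}q^{\pi_t}(s,a)\big(\ell_t(s,a)-\bar\ell(s,a)\big)^2\Big\}.$$
*Then $\mathrm{Reg}_T\lesssim\Lambda^2\sqrt{S\,\mathbb E\Gamma}+S^3A^2\Lambda^5$.*

*Proof.* **1. Bounding the sum of $\nu_t$.** The entries of $d_t^\rho$ lie in $[-1,1]$, so
$$\|d_t^\rho\|_\rho^2\le\|d_t^\rho\|_1\le\sum_{j\ge0}\rho(1-\rho)^j\|\ell_t-\ell_{t+1+j}\|_1.$$
Sum over $t$, and use the triangle inequality and $\sum_j\rho(1-\rho)^j(j+1)=1/\rho$. This gives $\sum_t\nu_t\le J\sum_{t<T}\|\ell_{t+1}-\ell_t\|_1$.

For a second bound, convexity gives
$$\rho\|f_{t+1}^\rho-\bar\ell\|_\rho^2\le\rho\|\ell_t-\bar\ell\|_\rho^2+\|f_{t+1}^\rho-\bar\ell\|_\rho^2-\|f_t^\rho-\bar\ell\|_\rho^2.$$
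Over consecutive episodes of one epoch, the last two terms telescope. Hence $\sum_t\rho\|d_t^\rho\|_\rho^2\le4\sum_t\rho\|\ell_t-\bar\ell\|_\rho^2+2n$. Lemma C.2(d) gives $\rho w_i^\rho\le2Aq_t(i)$. Combining the two bounds, any run of episodes that meets $k$ epochs satisfies
$$\sum_t\nu_t\le J\Gamma+2nJk.\tag{14}$$

**2. Bounding $Z$.** At the start of an epoch, $z^\rho=0$, so $\Phi_t\le8\eta Jn\le32\eta n\Lambda$. Lemma C.3 and Cauchy–Schwarz in each layer give $\Phi_t^+\ge-8\eta J\cdot6n\Lambda\cdot n\ge-192\eta n^2\Lambda^2$. The potential drop in one epoch, plus $40\eta\cdot2nJ$, is therefore at most
$$352\eta n\Lambda+192\eta n^2\Lambda^2\le1/4.$$
Step 5 pays this amount for every epoch of a phase, except possibly the current one.

Let $\kappa=\eta/(3H\lambda)$. By Lemma C.5 and (14), at every test in step 6,
$$Z\le\sum_t\big(X_t-\mathbb E_tX_t-\kappa\,\mathrm{Var}_t(X_t)\big)+40\eta J\Gamma+\tfrac14,\tag{15}$$
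where the sum runs over the phase so far.

We have $\kappa|X_t-\mathbb E_tX_t|\le1$, and $e^a\le1+a+a^2$ for $a\le1$. So the exponential of $\kappa$ times the sum in (15) is a supermartingale. By Ville's inequality, the probability that this sum ever exceeds $D/(4\eta)$ is at most $\exp(-D/(12H\lambda))\le\delta^4$.

**3. Bounding $\eta_{\rm last}$.** There are at most $T$ phases. With probability at least $1-T\delta^4$, every finished phase therefore satisfies $D/\eta\le D/(2\eta)+40\eta J\Gamma$. On this event,
$$D/\eta_{\rm last}\le D/\eta_0+2\sqrt{80DJ\Gamma}.$$
On the complementary event, $D/\eta_{\rm last}\le D/\eta_0+2HT$, since $Z\le HT$ always. Lemma C.4 and Jensen's inequality complete the proof. ∎

### C.3 Proof of Theorem 4.1

We may assume $\mathrm{Reg}_T\ge0$. In Lemma C.6, we always have $\mathbb E\Gamma\le V_1$. For the other bounds we use the same baselines as Li et al. (2026a):

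- $\bar\ell=0$ gives $\mathbb E\Gamma\le8A(L^\star+\mathrm{Reg}_T)$.
- $\bar\ell=1$ gives $\mathbb E\Gamma\le8A(HT-L^\star-\mathrm{Reg}_T)\le8A(HT-L^\star)$.
- The minimizer $\bar\ell=\ell^\star$ in the definition of $Q_\infty$ gives $\mathbb E\Gamma\le8AQ_\infty$.

In the first case, solving for $\mathrm{Reg}_T$ adds $O(SA\Lambda^4)$, which the additive term absorbs. ∎

### C.4 Proof of Theorem 4.2

**1. Variance bound.** Take $\bar\ell=\mu$ in Lemma C.6. Since $\ell'_t$ is independent of $\pi_t$, we have $\mathbb E\Gamma\le16A(\mathbb VT+\mathcal C)$.

**2. Gap-dependent bound.** Let $\omega_t=\sum_s\sum_{a\ne\pi^\star(s)}q^{\pi_t}(s,a)$, and let $\tilde\pi$ be $\pi^\star$ made uniform at rare states. Take $v\in\mathcal T$ with its extension to all pairs, and take $\ell\in[-1,1]^{\mathcal I}$ extended by zero. By (1),
$$\langle v,\ell\rangle=\sum_{s,a}v(s,a)\big(Q^{\tilde\pi}(s,a;\ell)-V^{\tilde\pi}(s;\ell)\big).$$
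The terms at each rare state sum to zero. At the other states, the term with $a=\pi^\star(s)$ vanishes. Hence $\|v\|_1\le2H\sum_{(s,a)\in\mathcal I,\,a\ne\pi^\star(s)}|v(s,a)|$. Since $x\le2q_t$, it follows that
$$v\in\mathcal T,\ \ |v|\le\alpha x\quad\Rightarrow\quad\|v\|_1\le4H\alpha\omega_t.\tag{16}$$

Applying (16) to $u_t$ gives $\mathbb E_t|\langle u_t,\hat\ell_t\rangle|\le2\|u_t\|_1\lesssim\eta Hn^2\Lambda\omega_t$. By (7), (8), and (16),
$$K_{ii}=\max_{v\in\mathcal T,\ \|v\|_\circ\le1}v_i^2\le\sqrt{3\eta n}\,x_i\cdot4H\sqrt{3\eta n}\,\omega_t.$$
Thus $\mathbb E_t\|\hat r_t\|_K^2\le H\sum_iK_{ii}/q_t(i)\le24\eta H^2n^2\omega_t$. Together, these give $\mathbb E_t|c_t|\lesssim\eta H^2n^2\Lambda\omega_t$.

Write $\eta(t)$ for the learning rate in episode $t$. Every finished phase satisfies $D/\eta^2\le\sum_{t\le T_0}|c_t|/\eta(t)$. Lemma C.4 and Jensen's inequality now give
$$\mathrm{Reg}_T\lesssim S^3A^2\Lambda^5+\Big(H^2S^3A^2\Lambda^4\,\mathbb E\sum_t\omega_t\Big)^{1/2}.$$
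We finish by self-bounding (Wei & Luo, 2018; Zimmert & Seldin, 2021). The performance-difference identity for $\mu$ gives $\Delta_{\min}\mathbb E\sum_t\omega_t\le\mathrm{Reg}_T+2\mathcal C$. The last term above is therefore at most $\sqrt{U(\mathrm{Reg}_T+2\mathcal C)}$. Solving for $\mathrm{Reg}_T$ proves the claim. ∎

## D Proofs of Regret Lower Bounds (deferred from Section 5)

### D.1 Auxiliary Lemmas

**Lemma D.1** (Zimin & Neu, 2013; Li et al., 2026a, Lemma G.2). *Let $3\le H\le S$, $A\ge3$, and $T'\ge SA/(8H)$. There is an MDP with the following property. For every algorithm there are means $\mu(s,a)$ such that independent losses $\ell_t(s,a)\sim\mathrm{Ber}(\mu(s,a))$ give $\mathrm{Reg}_{T'}\gtrsim\sqrt{HSAT'}$.*

**Lemma D.2.** *Let $\mathcal W\subset\mathbb R^k$ be a finite set of unit vectors whose pairwise inner products are at most $1/(4r)$ in absolute value. Let $v^\star\in\mathcal W$, and let $\xi$ be a standard Gaussian vector. A procedure adaptively queries at most $2r$ vectors $v\in\mathcal W$. The answer is $\langle v,\xi\rangle$ under $\mathbb P_0$ and $\langle v,\xi\rangle+\gamma\mathbb 1[v=v^\star]$ under $\mathbb P_1$. Then the laws of the transcript satisfy*
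$$\mathsf{KL}(\mathbb P_0,\mathbb P_1)\le\gamma^2\,\mathbb P_0(v^\star\text{ is queried}).$$

*Proof.* A repeated query reveals nothing. Let $v_1,v_2,\dots$ be the distinct queries in order. By Gershgorin's theorem, their Gram matrix is at least $I/2$. Let $CC^\top$ be its Cholesky factorization, and let $b_j=\gamma\mathbb 1[v_j=v^\star]$.

Given the past, the $j$-th answer is Gaussian with variance $C_{jj}^2$ under both laws. The two conditional means differ by $C_{jj}(C^{-1}b)_j$, which depends only on $v_1,\dots,v_j$. The chain rule gives
$$\mathsf{KL}(\mathbb P_0,\mathbb P_1)=\tfrac12\mathbb E_0\|C^{-1}b\|_2^2\le\mathbb E_0\|b\|_2^2.\qquad∎$$

### D.2 Proof of Theorem 5.1

Set $r=\lceil\Lambda\rceil$ and $k=\lceil32r^2\Lambda\rceil$.

Suppose first that $S<H(2k+1)$. Run the instance of Lemma D.1 for $T'=\min\{T,\lfloor V/(SA)\rfloor\}$ episodes, and use zero losses afterwards. Every realization has path length at most $V$. Some realization gives
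$$\mathrm{Reg}_T\gtrsim\sqrt{H\min\{V,SAT\}}\ge\sqrt{S\min\{V,HAT\}/(2k+1)},$$
which suffices. From now on, assume $S\ge H(2k+1)$.

**1. The MDP.** Choose $\sigma_1,\dots,\sigma_A\in\{\pm1\}^k$ with $|\langle\sigma_a,\sigma_{a'}\rangle|\le k/(4r)$ for $a\ne a'$. Such vectors exist, since by Hoeffding's inequality random signs fail with probability at most $A^2e^{-k/(32r^2)}<1$. The vectors $\sigma_a/\sqrt k$, together with the standard basis, form a set $\mathcal W$ as in Lemma D.2. Let
$$H'=\Big\lfloor\frac{H-1}2\Big\rfloor,\qquad M=\Big\lfloor\frac{S-2}{H'(2k+1)}\Big\rfloor.$$
Then $1\le M\le S/H$ and $H'M\ge S/(12k)$.

After $s_0$ come $H'$ pairs of layers. The first layer of each pair contains $M$ *decision states*, and one of them is entered uniformly at random regardless of the past. Each decision state $s$ has its own $2k$ successors $(s,j,\pm)$, for $j=1,\dots,k$, in the second layer. Action $a$ at $s$ leads to $(s,j,\sigma_a(j))$ with $j$ uniform. If $H$ is even, append a layer with one state. All unused states are unreachable.

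**2. The losses.** Set
$$B=\min\Big\{\Big\lfloor\frac V{SA}\Big\rfloor,\Big\lfloor\frac TM\Big\rfloor\Big\},\qquad\beta=\frac1{8\sqrt\Lambda},\qquad\gamma=\sqrt{\frac A{8rB}},\qquad\varepsilon=\frac{\beta\gamma}{\sqrt k}.$$
Then $B\ge A$, $\varepsilon\le1/4$, and $AB\ge\min\{V,HAT\}/(2S)$.

Draw a uniform action $a^\star(s)$ independently for each decision state. Split the first $BM$ episodes into $B$ blocks of length $M$. For each block and each decision state $s$, draw an independent standard Gaussian $\xi\in\mathbb R^k$. Throughout that block, use
$$\ell_t(s,a)=\frac12-\varepsilon\mathbb 1[a=a^\star(s)]-\frac\beta k\langle\sigma_a,\xi\rangle,\qquad\ell_t\big((s,j,\pm),\cdot\big)=\frac12\pm\beta\xi_j.$$
All other losses, including those after episode $BM$, are zero. For now we allow losses outside $[0,1]$ and let the learner clip its observations.

For every $\xi$, the loss of action $a$ at $s$ plus the expected loss at its successor equals $1-\varepsilon\mathbb 1[a=a^\star(s)]$. The total difference in value between the learner and the policy $a^\star$ is therefore
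$$\mathsf R=\frac\varepsilon M\sum_{t\le BM}\sum_s\big(1-\pi_t(a^\star(s)\mid s)\big)\in[0,\varepsilon H'MB].\tag{17}$$
Let $N_s$ and $N_{s,a}$ count the visits to $s$ and to $(s,a)$ in the first $BM$ episodes. Then $\sum_sN_s=H'MB$ and $\mathbb E\mathsf R=\varepsilon\,\mathbb E\sum_s(N_s-N_{s,a^\star(s)})$.

**3. The information bound.** The sequence of visited decision states can be drawn in advance, independently of the losses and of the learner. A given decision state is visited at least $r$ times in a given block with probability at most $\binom MrM^{-r}\le2^{1-r}\le1/(2ST)$. So with probability at least $1/2$, this happens for no state and no block. Condition on any such sequence. Then $N_s\le rB$ for all $s$.

Fix $s$, and fix $a^\star(s')$ for all $s'\ne s$. Let $\mathbb P_a$ be the law of the observations when $a^\star(s)=a$. Let $\mathbb P_0$ be their law when the $\varepsilon$ term at $s$ is removed. Up to known affine maps, each visit to $s$ makes two queries in the sense of Lemma D.2: one to some $\sigma_{a'}/\sqrt k$ and one to a basis vector. Under $\mathbb P_a$, the answer to $\sigma_a/\sqrt k$ is shifted by $\varepsilon\sqrt k/\beta=\gamma$. All other observations have the same conditional laws under both measures. Applying Lemma D.2 in each block gives
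$$\mathsf{KL}(\mathbb P_0,\mathbb P_a)\le\gamma^2\,\mathbb E_0N_{s,a}.$$
As in Auer et al. (2002), Pinsker's and Jensen's inequalities yield
$$\frac1A\sum_a\mathbb E_aN_{s,a}\le N_s\Big(\frac1A+\sqrt{\frac{\gamma^2N_s}{2A}}\Big)\le\frac34N_s.$$
Summing over $s$ and removing the conditioning gives $\mathbb E\mathsf R\ge\varepsilon H'MB/8$.

**4. A bounded, fixed sequence.** There are at most $ST$ Gaussian coordinates. The probability that one of them has $\beta|\xi_j|>1/4$ is at most $2STe^{-2\Lambda}\le1/16$. By (17), this event contributes at most $\varepsilon H'MB/16$ to $\mathbb E\mathsf R$. Outside it, all losses lie in $[0,1]$. Hence some realization of $a^\star$ and the Gaussian vectors has losses in $[0,1]$ and satisfies
$$\mathrm{Reg}_T\ge\frac{\varepsilon H'MB}{16}\gtrsim\frac{S\sqrt{AB}}{\sqrt{\Lambda r}\,k^{3/2}}\gtrsim\Lambda^{-11/2}\sqrt{S\min\{V,HAT\}}.$$
This loss sequence changes at most $B$ times, so $V_1\le SAB\le V$. ∎

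### D.3 Proof of Theorem 5.2

We apply the resampling argument of Bubeck et al. (2019) to the instance of Lemma D.1 with $T'=\min\{T,\lfloor V/(2H)\rfloor\}$. Draw all entries of $\ell_1$ independently. After each episode, redraw only the $H$ entries that the learner has just observed. After episode $T'$, set all losses to zero. Then $V_1\le HT'+SA\le V$.

For $t\le T'$, given the learner's past observations, the entries of $\ell_t$ are independent Bernoulli variables with means $\mu$. The observations therefore have the same law as in Lemma D.1, and the expected regret against each fixed policy is also the same. Thus
$$\mathrm{Reg}_T\gtrsim\sqrt{HSAT'}\gtrsim\sqrt{SA\min\{V,HT\}}.\qquad∎$$
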